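# The Computational Cost of Privacy in High-Dimensional Gaussian Mixtures: Private Initialization and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private EM algorithms for sparse latent variable models are nearly rate-optimal once they are started close to the truth. This paper determines what a private starting point costs. Consider the symmetric two-component Gaussian mixture with an unknown common covariance matrix and an $s$-sparse discriminant vector. Up to logarithms, $s/\epsilon$ samples suffice for an $(\epsilon,\delta)$-differentially private estimator with unlimited time, and $s^4$ suffice for a polynomial-time estimator without privacy. We show that requiring both properties leads to the sample size
$$s^4+\frac{s^3}{\sqrt\epsilon}+\frac s\epsilon .$$
The middle term can exceed the other two by a factor $\sqrt s$. The upper bound is unconditional and needs no initialization. The lower bound is conditional: it is a reduction from an explicit testing problem, which we prove to be hard for low-degree polynomials. We obtain the corresponding exponents for the $K$-component mixtures that are closest to Gaussian in their moments. In low dimensions we give a mixture with a gap of order $1/\epsilon$, assuming only the worst-case quantum hardness of lattice problems.

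## 1 Introduction

Two constraints limit the analysis of sensitive high-dimensional data. The output must be differentially private (DP), and it must be computable. Each constraint raises the required sample size, and each has a developed theory. It is natural to hope that a sample large enough for each constraint separately is large enough for both.

Latent variable models are a basic test of this hope. Zhang and Zhang (2021) showed that EM with noisy hard thresholding estimates an $s$-sparse parameter in $\mathbb R^d$ at the rate
$$\sqrt{\frac{s\log d}{n}}+\frac{s\log d\sqrt{\log(1/\delta)}}{n\epsilon},\tag{1}$$
up to powers of $\log n$. This is also the rate when the latent variables are observed (Cai, Wang and Zhang, 2021). Their theorems assume a starting point near the truth. That point has to be computed from the data, privately, and finding it is the computationally difficult part of fitting a mixture.

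We study this step for the mixture $\frac12N(\mu,\Sigma)+\frac12N(-\mu,\Sigma)$, where $\Sigma$ is unknown and $\Sigma^{-1}\mu$ is $s$-sparse. The table gives the sample size needed for constant accuracy. Upper bounds hide logarithms. The computational lower bounds hide factors $s^{o(1)}$ and rest on Hypothesis 4.4.

| | unlimited time | polynomial time |
|---|---|---|
| no privacy | $s$ | $s^4$ |
| $(\epsilon,\delta)$-DP | $s/\epsilon$ | $s^4+s^3/\sqrt\epsilon+s/\epsilon$ |

The hope is therefore correct for $\epsilon\ge s^{-2}$ and for $\epsilon\le s^{-4}$, and fails in between. Our contributions are as follows.

- **An algorithm.** We give a polynomial-time DP estimator with this sample size. It needs no starting point and attains (1) up to logarithms. At $\epsilon=s^{-3}$ it uses $s^{4.5}$ samples. Adding noise to coordinatewise fourth moments would take $s^5$, and sample-and-aggregate would take $s^7$.
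- **A matching lower bound.** We construct two distributions that are close in total variation, each of which looks to an efficient algorithm like a different member of the model. The bound holds for approximate DP and constant success probability. It also covers estimators that are fast only on data from the model.
- **More components.** For every $K\ge2$, both bounds extend to a class containing the $K$-component mixtures that match the most Gaussian moments. The sample size is
$$N_K(s,\epsilon)=s^{2K}+\Big(\frac{s^{K(K+1)}}{\epsilon}\Big)^{2/(K+2)}+\frac s\epsilon.\tag{2}$$
- **A gap under a standard assumption.** Under a worst-case lattice assumption, there is a Gaussian mixture for which imposing both constraints costs $1/\epsilon$ times more than imposing either one.

**Related Work.** Statistical guarantees for private EM are due to D. Wang et al. (2020) and Zhang and Zhang (2021), and both are local. Our two-component model is the symmetric case of the one in Cai, Ma and Zhang (2019). Without privacy, the difficulty caused by an unknown covariance was studied by Verzelen and Arias-Castro (2017) under sparsity and by Davis, Díaz and Wang (2021) without it. Sample-and-aggregate (Nissim et al., 2007) applies to mixtures, but multiplies the non-private sample size by at least $1/\epsilon$. H. Chen et al. (2023) treat spherical mixtures privately, and Kumar et al. (2026) treat sparse PCA.

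Computational barriers to private learning are known for concept classes built from cryptography (Bun and Zhandry, 2016). For estimation, the closest work is that of Georgiev and Hopkins (2022). They show that a private estimator with very small failure probability is robust, and so inherits the barriers of robust statistics. S. Chen et al. (2026) and Adil et al. (2026) apply that reduction to Bayesian estimation and to regression. We know of no earlier result that locates such a gap, with matching bounds, in a classical parametric model under approximate DP and constant success probability.

Several ingredients are borrowed.

- The quartic loss for clustering is from K. Wang, Yan and Díaz (2020).
- Certifying a higher moment to protect a lower one is a principle of robust estimation (Kothari, Steinhardt and Steurer, 2018), used under sparsity by Diakonikolas et al. (2022).
- Semidefinite scores of low sensitivity appear in Hopkins, Kamath and Majid (2022). Privacy through strong convexity appears in Kothari, Manurangsi and Velingker (2022) and H. Chen et al. (2023). Our release step is propose-test-release (Dwork and Lei, 2009).
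- The lower bound uses moment matching along a hidden direction (Diakonikolas, Kane and Stewart, 2017), the low-degree calculation of Mao and Wein (2021), and the coupling form of the private two-point method (Acharya, Sun and Zhang, 2021).

**Organization of this paper.** Section 2 gives the model and background. Section 3 presents the algorithm and its guarantees, and Section 4 the computational lower bound. Section 5 treats the low-dimensional example, and Section 6 concludes. The main results are proved in Appendix A and the lemmas in Appendix B.

**Notations.** We write $\ell=\log(nd)$. The map $\Pi_T$ clips each coordinate to $[-T,T]$. For a tensor, $\|\cdot\|_1$ is the sum of the absolute entries. The variable $G$ is standard normal, and $g_j=\mathbb EG^j$. The monic Hermite polynomials are $He_j$, and $h_j=He_j/\sqrt{j!}$. We put $\operatorname{dist}(u,v)=\min_\pm\|u\pm v\|_2$. Constants $c,C$ depend only on the model constants $K$ and $M$, and may change between lines.

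## 2 Problem Formulation

### 2.1 The model

We observe independent copies of
$$Y=Z\mu+e,\qquad e\sim N(0,\Sigma),\tag{3}$$
where the real latent variable $Z$ is independent of $e$. The vector $\mu$, the matrix $\Sigma$ and the law of $Z$ are unknown. Fix $K\ge2$ and a constant $M$ that is large enough in terms of $K$.

**Condition 2.1 (Regularity$(s,M)$).** The eigenvalues of $\Sigma$ and the signal-to-noise ratio $\mu^\top\Sigma^{-1}\mu$ lie in $[1/M,M]$. The discriminant vector $\beta^*=\Sigma^{-1}\mu$ is $s$-sparse.

**Condition 2.2 (Latent-Order$(K,M)$).** We have $|Z|\le M$, $\mathbb EZ^2=1$ and $\mathbb E\,He_{2K}(Z)\le-1$. Moreover $|\mathbb E\,He_{2i}(Z)|\le c_0$ for $2\le i<K$, where $c_0>0$ is a small constant fixed in Appendix B.1.

Let $\mathcal P_K(s)$ be the class of laws satisfying both conditions. For $K=2$, the Hermite conditions reduce to $\mathbb EZ^4\le2$. A random sign qualifies, and gives the mixture of the introduction. All our lower bounds for $K=2$ use only this $Z$.

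For general $K$, let $Z_K$ have the Gauss–Hermite law, the unique $K$-point law with the first $2K-1$ moments of $G$. Its atoms are the roots of $He_K$, so
$$\mathbb E\,He_{2K}(Z_K)=\mathbb EZ_K^{2K}-g_{2K}=-K!.$$
Condition 2.2 thus holds for every $K$-point law with $\mathbb EZ^2=1$ whose atoms and weights are near those of $Z_K$.

The target is $\theta^*=\beta^*/\|\beta^*\|_2$, since the posterior law of $Z$ depends on $Y$ only through $\langle Y,\theta^*\rangle$. A unit-vector estimator *succeeds* on a class if $\operatorname{dist}(\hat\theta,\theta^*)\le0.1$ with probability at least $0.9$ under every law in the class. It *succeeds in polynomial time* if this remains true when runs exceeding a polynomial time bound count as failures.

### 2.2 Tools from differential privacy

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\mathbb P(\mathcal M(X)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(X')\in E)+\delta$$
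for all events $E$ and all *adjacent* data sets $X,X'$, meaning those that differ in one record. We assume $0<\epsilon\le1$ and $0<\delta\le1/3$. We use composition and the Laplace, Gaussian and exponential mechanisms in their standard forms (Dwork and Roth, 2014). An adaptive sequence of $(\epsilon,\delta)$-DP steps on disjoint batches is $(\epsilon,\delta)$-DP.

The procedure $\mathrm{NoisyHT}(z,\hat s,\lambda,\epsilon,\delta)$ selects $\hat s$ coordinates one at a time. Each time it takes the remaining $j$ that maximizes $|z_j|$ plus fresh Laplace noise. It returns the selected entries with fresh noise added, and zeros elsewhere. With noise scale $C\lambda\sqrt{\hat s\log(1/\delta)}/\epsilon$, it is $(\epsilon,\delta)$-DP whenever $z$ has $\ell_\infty$ sensitivity at most $\lambda$ (Dwork, Su and Zhang, 2021).

### 2.3 Pseudo-expectations

A *pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional on polynomials of degree at most $2K+2$ in $w\in\mathbb R^d$ that maps $1$ to $1$ and is nonnegative on squares. For polynomials, $f\preceq f'$ means that $f'-f$ is a sum of squares, which implies $\tilde{\mathbb E}f\le\tilde{\mathbb E}f'$. Every nonnegative univariate polynomial is a sum of squares.

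For a number $\bar s\ge s$ chosen below, define
$$\mathcal E=\Big\{\tilde{\mathbb E}:\ \tilde{\mathbb E}\|w\|_2^{2j}\le1,\ \ \|\tilde{\mathbb E}w^{\otimes2j}\|_1\le\bar s^{\,j}\ \text{ for }1\le j\le K+1\Big\},$$
$$\|u\|_\circ=\max\{\|u\|_2,\ \|u\|_1/\sqrt{\bar s}\}.$$
The set $\mathcal E$ is compact and convex, and has a semidefinite description of size $d^{O(K)}$. It contains evaluation at every point $u$ with $\|u\|_\circ\le1$.

## 3 High-dimensional Private Algorithm

### 3.1 Methodology

Multiplying the data by $2\sqrt M$, we assume throughout this section that $\Sigma\succeq4I$. The estimator uses $n$ records to initialize and another $n$ to refine. Let
$$P(t)=t^{2K}-Kt^2+K-1\ge0,\qquad F(w)=\mathbb E\,P(\langle Y,w\rangle).$$
For $K=2$ the loss is $(t^2-1)^2$. The risk $F$ identifies $\theta^*$ without any knowledge of $\Sigma$.

**Lemma 3.1.** *There are a constant $c_1\in(0,1)$ and a multiple $v^*$ of $\beta^*$ such that $c_1\le\|v^*\|_2\le1/2$, $\nabla^2F(v^*)\succeq c_1I$, and*
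$$F(w)-F(v^*)\succeq c_1\|ww^\top-v^*v^{*\top}\|_F^2 .$$

We use the following parameters, whose logarithmic factors are not optimized:
$$\Lambda=\ell^{2K},\quad\bar s=\Lambda^{16}s,\quad r=\Lambda^{-2},\quad\gamma=\Lambda^{-10}/s,\quad p=1+1/\ell,$$
$$\tau=\Lambda^{-11}\min\{1,\sqrt n/\bar s^{K+1}\},\quad B=K+\tau^{-K},\quad\Delta=\frac{\Lambda^3\sqrt{\bar s}}n,\quad\varrho=\frac{\Lambda^{12}(B+\bar s)}n .$$
Let $X$ be the data set of clipped records $x_i=\Pi_\Lambda(y_i)$. The initialization has three parts.

*A global relaxation.* A record with bounded coordinates can have $\langle x,w\rangle\approx\sqrt s$, and so can move the empirical risk by $s^K/n$. Capping the loss would destroy the convexity of the relaxation. Instead we subtract a small term of higher degree and take the positive part:
$$H_X(\tilde{\mathbb E})=\frac1n\sum_{i=1}^n\Big(\tilde{\mathbb E}\big[P(\langle x_i,w\rangle)-\tau\langle x_i,w\rangle^{2K+2}\big]\Big)_+ .$$
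This function is convex on $\mathcal E$. Each summand lies in $[0,B]$, because $P(t)-\tau t^{2K+2}\le B$ for all $t$. The sampling error in moments of order $2K+2$ limits how large $\tau$ can be. The resulting requirement $n\epsilon\gtrsim B$ is the middle term of (2).

*A local objective.* The minimizer of $H_X$ is too sensitive to release, so we use it only to locate a minimizer of a second objective. Fix a smooth even cutoff $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Define $\bar P$ by $\bar P(0)=P(0)$ and $\bar P'(t)=P'(t)\chi(t/\ell)$. For large $\ell$, its first three derivatives are bounded by $\Lambda$. Put
$$F_X(v)=\frac1n\sum_{i=1}^n\bar P(\langle x_i,v\rangle),\qquad L_X(v)=F_X(v)+\gamma\|v\|_p^2 .$$

*A certificate.* Privacy must also hold on data sets that do not resemble the model. We therefore compute three quantities, each given by convex programs:
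$$\omega_0(X)=\max_{\mathcal E}\frac1n\sum_{i=1}^n\min\big\{\tilde{\mathbb E}\langle x_i,w\rangle^4,\ \Lambda^4\bar s\big\},$$
$$\omega_1(X,v)=\max_{\mathcal E}\Big\{c_1\tilde{\mathbb E}\|ww^\top-vv^\top\|_F^2-H_X(\tilde{\mathbb E})\Big\}+\min_{\mathcal E}H_X,$$
$$\omega_2(X,v)=\max_{\mathcal E}\tilde{\mathbb E}\,w^\top\big(c_1I-\nabla^2F_X(v)\big)w .$$
The first controls how quickly the Hessian varies. The second is small when the relaxation points to $\pm v$. The third is small when the curvature at $v$ is positive. With $C_1$ the constant fixed in Appendix B.4, let
$$\omega(X,v)=\max\{\omega_0/C_1,\ \Lambda^9\omega_1,\ 8\omega_2/c_1\}.$$
Call $v$ *certified* for $X$ if $\nabla L_X(v)=0$ and $\omega(X,v)\le1$. If $v$ is certified, so is $-v$.

**Algorithm 1 (Private initialization).**

1. Find a minimizer $\hat{\mathbb E}$ of $H_X$ over $\mathcal E$. Let $\bar v\bar v^\top$ be a best rank-one approximation of $\hat{\mathbb E}ww^\top$.
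2. Run the ellipsoid method for $L_X$, for a fixed polynomial number of steps, on
$$\mathcal D=\{w:\|w-\bar v\|_2\le r/2,\ \|w\|_1\le r\sqrt{\bar s}/2\}.$$
Return $0$ unless this produces a certified point $v$.
3. Return $0$ if $\omega(X,v)+\mathrm{Laplace}(2\varrho/\epsilon)>1/2$.
4. Draw a uniform sign $\varsigma$ and form $\varsigma v+N\big(0,\,8\Delta^2\epsilon^{-2}\log(1.25/\delta)I\big)$. Keep its $s$ largest coordinates in magnitude, and return the result $v^0$.

The second stage is the iteration of Zhang and Zhang (2021), applied to the risk $F$.

**Algorithm 2 (Refinement).** Split the other $n$ records into $N_0\asymp\log n$ batches of size $n_1$. Take $T\asymp\log^Kn$, $\hat s\asymp s$ and a small constant step size $\zeta$. For $t=0,\dots,N_0-1$, set
$$v^{t+1}=\mathrm{NoisyHT}\Big(v^t-\frac\zeta{n_1}\sum_{i\in\text{batch }t}\Pi_T\big(P'(\langle y_i,v^t\rangle)y_i\big),\ \hat s,\ \frac{2\zeta T}{n_1},\ \epsilon,\ \delta\Big).$$
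Output $\hat\theta=v^{N_0}/\|v^{N_0}\|_2$.

### 3.2 Theoretical guarantees

Lemmas 3.2–3.4 and Theorem 3.5 assume
$$n\ge C\,\ell^{C}\log(1/\delta)\,N_K(s,\epsilon)\tag{4}$$
for a sufficiently large $C$. By definition, $\varrho\le\ell^{O(1)}\big(s/n+s^{K(K+1)}/n^{(K+2)/2}\big)$. Hence (4) ensures that $\Lambda$ exceeds any prescribed constant and that
$$n\ge\Lambda^{22}\bar s^{2K},\qquad\varrho\le\frac{\epsilon}{16\log(nd/\delta)}.\tag{5}$$

The next two lemmas hold for every data set.

**Lemma 3.2.** *Suppose that $\omega(X,v)\le2$.*

*(a) The vector $\bar v$ of Step 1 satisfies $\operatorname{dist}(\bar v,v)\le r/4$.*

*(b) On $\{w:\|w-v\|_\circ\le r\}$, the function $L_X$ is $(c_1/2)$-strongly convex with respect to $\|\cdot\|_\circ$.*

*(c) Suppose also that $|\langle\nabla L_X(v),u\rangle|\le g\|u\|_\circ$ for all $u$, where $g\le c_1r/8$. Then $L_X$ has a stationary point $v'$ with $\|v'-v\|_\circ\le4g/c_1$ and*
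$$\omega(X,v')\le\omega(X,v)+C\Lambda^9g+C\min\{\Lambda^{-1},\ \Lambda^2\sqrt{\bar s}\,g\}.$$

**Lemma 3.3.** *A certified point is unique up to sign, and Step 2 finds one whenever one exists. Let $\psi(X)=\omega(X,v)$ if $v$ is certified, and $\psi(X)=1$ if no point is. For adjacent $X,X'$,*
$$|\psi(X)-\psi(X')|\le\varrho .$$
*If in addition $\psi(X)\le3/4$, then both data sets have certified points $v,v'$, and $\operatorname{dist}(v,v')\le\Delta$.*

The large number $B$ enters the sensitivity $\varrho$ of the test, but not the sensitivity $\Delta$ of the released vector. For this reason the costs $B/\epsilon$ and $s/\epsilon$ add instead of multiplying. The last lemma shows that data from the model pass the test.

**Lemma 3.4.** *Under any law in $\mathcal P_K(s)$, with probability at least $1-C/(nd)$, there is a certified point $v$ with $\omega(X,v)\le1/4$ and $\|v-v^*\|_2\le C\Lambda^{-10}$.*

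**Theorem 3.5.** *Assume (4). Algorithms 1 and 2 together are $(\epsilon,\delta)$-DP, and run in time $(nd)^{O(K)}$ on every input. Under any law in $\mathcal P_K(s)$, with probability at least $1-C/(nd)$,*
$$\operatorname{dist}(\hat\theta,\theta^*)\le C\sqrt{\frac{s\,\ell\log n}{n}}+C\,\frac{s\,\ell\,(\log n)^{K+1}\sqrt{\log(1/\delta)}}{n\epsilon}.$$

The error has the form (1). Thus the unknown covariance and the missing starting point affect the sample size at which this rate sets in, while the rate changes only by logarithms. Taking $\epsilon=1$ and $\delta=1/3$ shows that $\tilde O(s^{2K})$ samples suffice when only time is constrained. The next proposition gives the other benchmark.

**Proposition 3.6.** *With unlimited time, an $(\epsilon,0)$-DP estimator succeeds on $\mathcal P_K(s)$ from $Cs\log(2d)/\epsilon$ samples. Conversely, if $s\ge C$ and $\delta\le\epsilon/\sqrt s$, then every $(\epsilon,\delta)$-DP estimator that succeeds on $\mathcal P_K(s)$ has $n\ge(s-1)/(10\epsilon)$.*

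## 4 Computational Lower Bound

### 4.1 A two-point method for efficient estimators

Let $\mathsf A$ be a law on $\mathbb R$ and $\theta$ a unit vector. Write $\mathsf A_\theta$ for the law that is $\mathsf A$ along $\theta$ and independently standard normal on $\theta^\perp$.

Let $d=2m$, and let $\pi$ be a distribution on unit vectors in $\mathbb R^m$. The problem $\mathcal T(\mathsf A,\pi,n)$ is to distinguish $n$ samples from $N(0,I_m)$ from $n$ samples from $\mathsf A_\theta$, where $\theta\sim\pi$. The *advantage* of a test is the difference between its two acceptance probabilities.

**Lemma 4.1.** *Let $\delta\le\epsilon$ and $\mathrm{TV}(\mathsf A,\mathsf B)\le1/(20n\epsilon)$, where $\mathsf B$ and $\pi$ can be sampled in polynomial time. Suppose that an $(\epsilon,\delta)$-DP estimator with $n$ samples succeeds in polynomial time on*
$$\big\{\mathsf B_{\theta^*}:\ \theta^*=(\theta,0)\text{ or }(0,\theta),\ \theta\in\operatorname{supp}\pi\big\}.$$
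*Then $\mathcal T(\mathsf A,\pi,n)$ has a polynomial-time test with advantage at least $1/4$.*

The proof plants two directions, one visible and one hidden. Changing a small multiple of $1/\epsilon$ records exchanges their roles. An efficient estimator must follow the visible direction, and a private estimator cannot.

### 4.2 Sparse Gaussian mixtures

The moment of order $2K$ of $Z_K$ is smaller than that of $G$. Two rare, distant atoms can make up the difference.

**Lemma 4.2.** *For all sufficiently small $\eta>0$, there are a symmetric $K$-point variable $V$ and a number $R\asymp\eta^{-1/(2K)}$ with the following properties.*

- *Let $U$ equal $V$ with probability $1-\eta$, and each of $\pm R$ with probability $\eta/2$. Then $U$ has the first $2K+1$ moments of $G$.*
- *As $\eta\to0$, the atoms and weights of $V$ converge to those of $Z_K$.*

For $\eta=0$, put $U=V=Z_K$. With $G$ independent, let $\mathsf A^\eta$ and $\mathsf B^\eta$ be the laws of $(U+G)/\sqrt2$ and $(V+G)/\sqrt2$. Then $\mathrm{TV}(\mathsf A^\eta,\mathsf B^\eta)\le\eta$. The law $\mathsf B^\eta_\theta$ has the form (3) with
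$$Z=V/\sqrt{\mathbb EV^2},\qquad\mu=\sqrt{\mathbb EV^2/2}\;\theta,\qquad\Sigma=I-\tfrac12\theta\theta^\top .$$
It belongs to $\mathcal P_K(s)$, with $\theta^*=\theta$, whenever $\theta$ is $s$-sparse and $\eta$ is small.

Let $\pi_s$ be uniform on the $s$-sparse vectors with nonzero entries $\pm1/\sqrt s$. Let $\mathcal L^{\le D}$ be the projection of the likelihood ratio of $\mathcal T(\mathsf A^\eta,\pi_s,n)$ onto polynomials of degree at most $D$, in $L^2$ of the null. If $\|\mathcal L^{\le D}\|\to1$, then the mean of any such polynomial differs between the hypotheses by $o(1)$ null standard deviations.

**Lemma 4.3.** *Let $m\ge s^2$. Then*
$$\log\|\mathcal L^{\le D}\|^2\le\begin{cases}Cn\,(D/s)^{2K},&\eta=0,\ D\le cs,\\[2pt] Cn\,\eta^{-2/K}(D/s)^{2K+2},&\eta>0,\ D\le cs\eta^{1/K}.\end{cases}$$

**Hypothesis 4.4.** *Consider $\mathcal T(\mathsf A^\eta,\pi_s,n)$ as $s\to\infty$, with $m$ and $n$ polynomially bounded in $s$. If $\|\mathcal L^{\le D}\|\to1$ for some $D=s^{\Omega(1)}$, then every polynomial-time test has advantage $o(1)$.*

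This is the usual low-degree prediction (Kunisky, Wein and Bandeira, 2019), and it is unproved. General forms of the prediction have counterexamples (Buhai et al., 2025). We assume it only for this family, whose laws are finite Gaussian mixtures with noise variance $1/2$ along the hidden direction.

**Theorem 4.5.** *Fix $K\ge2$ and $b\in(0,1)$. Let $s\to\infty$, with $d\ge2s^2$ even, $d$ and $1/\epsilon$ polynomially bounded in $s$, and $\delta\le\epsilon/\sqrt s$. Suppose that an $(\epsilon,\delta)$-DP estimator succeeds on $\mathcal P_K(s)$ in polynomial time from*
$$n\le s^{-b}N_K(s,\epsilon)$$
*samples. Then, for a suitable $\eta$, the problem $\mathcal T(\mathsf A^\eta,\pi_s,n)$ has a polynomial-time test with advantage at least $1/4$, although $\|\mathcal L^{\le D}\|\to1$ for $D=s^{b/(8K)}$. Under Hypothesis 4.4, no such estimator exists.*

Under the hypothesis, Theorems 3.5 and 4.5 determine the exponent of the sample size for every polynomial scaling of $\epsilon$. The middle term of (2) dominates when
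$$s^{-(2K+1-2/K)}\ll\epsilon\ll s^{-K}.$$
At $\epsilon=s^{1-2K}$ it exceeds both benchmarks by the factor $s^{2(K-1)/(K+2)}$. This equals $\sqrt s$ for two components, and the exponent tends to $2$ as $K$ grows.

## 5 Low-dimensional Gaussian Mixtures

Lemma 4.1 also gives a gap that needs neither sparsity nor Hypothesis 4.4, and that is present for moderately small $\epsilon$. The mixture is more specially designed. We add a fragile but easily found signal to a hard instance, a device used for adversarial examples by Bubeck et al. (2019).

Let $\xi=\sqrt{8\pi d}$, and let $\mathsf A$ have density proportional to
$$e^{-x^2/2}\sum_{j\in\mathbb Z}\exp\Big\{-4\pi\Big(j-\frac{\xi x}{2\pi}\Big)^2\Big\}.$$
This is a countable mixture of normal laws with a common variance $\sigma_0^2$. For $\theta$ uniform on the sphere of $\mathbb R^{d/2}$, the testing problem for $\mathsf A$ is a rescaling of homogeneous continuous LWE with parameters $1/2$ and $2\sqrt d$. Bruna et al. (2021) prove that a polynomial-time test with non-negligible advantage for this problem gives polynomial-time quantum algorithms for the worst-case lattice problems GapSVP and SIVP, with polynomial approximation factors.

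Now add one rare component. Put
$$\eta=\frac{\epsilon}{d\log d},\qquad\mathsf B=(1-\eta)\mathsf A+\eta N(d,\sigma_0^2).$$

**Theorem 5.1.** *Let $d$ be even and large, and let $d^{-O(1)}\le\epsilon\le1$ and $\delta\le\epsilon$. On the class $\{\mathsf B_{\theta^*}:\|\theta^*\|_2=1\}$:*

*(a) a non-private polynomial-time estimator succeeds from $O(d\log d/\epsilon)$ samples;*

*(b) an $(\epsilon,0)$-DP estimator succeeds from $O(d\log d/\epsilon)$ samples;*

*(c) unless the quantum algorithms above exist, no $(\epsilon,\delta)$-DP estimator succeeds in polynomial time from $n\le d\log d/(20\epsilon^2)$ samples.*

## 6 Conclusion

For sparse Gaussian mixtures with unknown covariance, a private starting point can be computed in polynomial time from $\tilde O(N_K(s,\epsilon))$ samples. From there, noisy hard thresholding attains the rate (1) up to logarithms. Under the low-degree hypothesis this sample size has the optimal exponent, and it contains a term that arises only when privacy and efficiency are both required.

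The lower bound does not apply to the spherical model of Zhang and Zhang (2021), where second moments already reveal the signal. Our algorithm solves large semidefinite programs and is not practical as it stands. It remains open to find a faster method, and to derive Theorem 4.5 from a standard average-case assumption.

## References

- Acharya, J., Sun, Z. and Zhang, H. (2021). Differentially private Assouad, Fano, and Le Cam. *ALT*.
- Adil, D., Błasiok, J., Chen, H. and Sridharan, D. N. (2026). On efficient robust regression with subquadratic samples. arXiv:2605.18042.
- Ball, K., Carlen, E. and Lieb, E. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*
- Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *STOC*.
- Bubeck, S., Lee, Y. T., Price, E. and Razenshteyn, I. (2019). Adversarial examples from computational constraints. *ICML*.
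- Buhai, R.-D., Hsieh, J.-T., Jain, A. and Kothari, P. (2025). The quasi-polynomial low-degree conjecture is false. *FOCS*.
- Bun, M. and Zhandry, M. (2016). Order-revealing encryption and the hardness of private learning. *TCC*.
- Cai, T. T., Ma, J. and Zhang, L. (2019). CHIME: Clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality. *Ann. Statist.*
- Cai, T. T., Wang, Y. and Zhang, L. (2021). The cost of privacy. *Ann. Statist.*
- Chen, H., Cohen-Addad, V., d'Orsi, T., Epasto, A., Imola, J., Steurer, D. and Tiegel, S. (2023). Private estimation algorithms for stochastic block models and mixture models. arXiv:2301.04822.
- Chen, S., Ding, J., Majid, M. and McKelvie, W. (2026). Computation-utility-privacy tradeoffs in Bayesian estimation. arXiv:2603.18254.
- Davis, D., Díaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv preprint.
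- Diakonikolas, I., Kane, D., Karmalkar, S., Pensia, A. and Pittas, T. (2022). Robust sparse mean estimation via sum of squares. *COLT*.
- Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *STOC*.
- Dwork, C. and Roth, A. (2014). *The Algorithmic Foundations of Differential Privacy*.
- Dwork, C., Su, W. and Zhang, L. (2021). Differentially private false discovery rate control. *J. Privacy and Confidentiality*.
- Georgiev, K. and Hopkins, S. (2022). Privacy induces robustness: Information-computation gaps and sparse mean estimation. arXiv:2211.00724.
- Hopkins, S., Kamath, G. and Majid, M. (2022). Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. *STOC*.
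- Kothari, P., Manurangsi, P. and Velingker, A. (2022). Private robust estimation by stabilizing convex relaxations. *COLT*.
- Kothari, P., Steinhardt, J. and Steurer, D. (2018). Robust moment estimation and improved clustering via sum of squares. *STOC*.
- Kumar, S., Pandey, S., Sarkar, P. and Tian, K. (2026). On the curse of dimensionality in private sparse covariance estimation and PCA. arXiv:2606.21951.
- Kunisky, D., Wein, A. and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing. arXiv preprint.
- Mao, C. and Wein, A. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv preprint.
- Nissim, K., Raskhodnikova, S. and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.
- Verzelen, N. and Arias-Castro, E. (2017). Detection and feature selection in sparse mixture models. *Ann. Statist.*
- Wang, D., Ding, J., Hu, L., Xie, Z., Pan, M. and Xu, J. (2020). Differentially private (gradient) expectation maximization algorithm with statistical guarantees. arXiv:2010.13520.
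- Wang, K., Yan, Y. and Díaz, M. (2020). Efficient clustering for stretched mixtures: Landscape and optimality. *NeurIPS*.
- Zhang, Z. and Zhang, L. (2021). High-dimensional differentially-private EM algorithm: Methods and near-optimal statistical guarantees. arXiv:2104.00245.

## A Proofs of main results

Under Conditions 2.1 and 2.2, $\langle Y,w\rangle$ is sub-Gaussian with parameter $C\|w\|_2$. We use this repeatedly.

### A.1 Proof of Theorem 3.5

*Privacy.* Fix adjacent $X,X'$. Suppose first that $\psi(X)$ and $\psi(X')$ both exceed $3/4$. By (5), Algorithm 1 reaches Step 4 on either input with probability at most $e^{-\epsilon/(8\varrho)}\le\delta$. The two output laws are then within $\delta$ in total variation.

Otherwise, by Lemma 3.3, both runs find certified points, and these are within $\Delta$ up to sign. Step 3 is an $(\epsilon/2,0)$ Laplace mechanism for this pair. After coupling the two uniform signs, Step 4 is an $(\epsilon/2,\delta)$ Gaussian mechanism. Composition gives the required inequality. Algorithm 2 applies NoisyHT to disjoint batches of new records, so the whole procedure is $(\epsilon,\delta)$-DP.

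*Running time.* The programs over $\mathcal E$ are convex on every input, and Step 2 has a fixed budget. We have described these programs as solved exactly. In finite precision, solve them to exponentially small error, and regard a point as stationary when its gradient is smaller than a high power of $1/(nd)$. Lemma 3.2(c) places an accepted point within negligible distance of a true stationary point. Hence $\psi$ and $v$ are computed with errors far below $\varrho$ and $\Delta$, and the slack in those two bounds absorbs them.

*Initialization.* On the event of Lemma 3.4, Step 3 returns $0$ with probability at most $1/(nd)$. Let $\tilde v$ be the noisy vector in Step 4, and let $J$ be the union of the supports of $v^0$ and $v^*$. Since $v^0$ is a best $s$-sparse approximation of $\tilde v_J$, with probability $1-C/(nd)$,
$$\|v^0-\varsigma'v^*\|_2\le2\|(\tilde v-\varsigma'v^*)_J\|_2\le C\Lambda^{-10}+C\frac{\Delta\sqrt{s\ell\log(1/\delta)}}{\epsilon}\le\frac C\Lambda$$
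for some sign $\varsigma'$. As $F$ is even, we may take $\varsigma'=1$.

*Refinement.* The second and third derivatives of $F$ have bounded operator norm on the unit ball. By Lemma 3.1, $(c_1/2)I\preceq\nabla^2F\preceq CI$ on a ball of constant radius about $v^*$. For small $\zeta$, there is thus a constant $\kappa<1$ such that, on this ball,
$$\|v-\zeta\nabla F(v)-v^*\|_2\le\kappa\|v-v^*\|_2 .$$

Suppose that $v^t$ lies in the ball, and let $\rho_t=\|v^t-v^*\|_2$. Each coordinate of $P'(\langle Y,v^t\rangle)Y$ exceeds $x$ in magnitude with probability at most $Ce^{-cx^{1/K}}$. Clipping at $T=C\log^Kn$ therefore changes its mean by at most $1/n$. Apply Bernstein's inequality on the fresh batch. Except with probability $(nd)^{-2}$, the input to NoisyHT is
$$z=v^*+u+e',\qquad\|u\|_2\le\kappa\rho_t,\qquad\|e'\|_\infty\le\alpha:=C\sqrt{\ell/n_1}.$$
With the same exceptional probability, all Laplace variables in the step are bounded by
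$$W=C\ell T\sqrt{\hat s\log(1/\delta)}/(n_1\epsilon).$$

Let $S$ be the selected set and $S^*$ the support of $v^*$. Every $j\notin S$ satisfies
$$|z_j|\le\min_{i\in S\setminus S^*}|z_i|+2W\le\frac{\kappa\rho_t}{\sqrt{\hat s-s}}+\alpha+2W .$$
The error $v^{t+1}-v^*$ equals $(z-v^*)_{S\cup S^*}-z_{S^*\setminus S}$ plus the noise on $S$. Hence
$$\rho_{t+1}\le\kappa\Big(1+\sqrt{\frac s{\hat s-s}}\Big)\rho_t+C\sqrt{\hat s}\,(\alpha+W).$$
Choose $\hat s/s$ large enough that the coefficient of $\rho_t$ is at most $(1+\kappa)/2$. If this makes $\hat s>d$, take $\hat s=d$; then $S^*\setminus S$ is empty and the coefficient is $\kappa$.

By (4), the additive term is small enough to keep the iterates in the ball. After $N_0=C\log n$ steps we have $\rho_{N_0}\le C\sqrt s(\alpha+W)$. Normalizing changes the error by a constant factor, since $\|v^*\|_2\ge c_1$. ∎

### A.2 Proof of Proposition 3.6

*Upper bound.* Rescale as in Section 3 and fix a small constant $\iota$. Take an $\iota$-net of the $s$-sparse vectors in the unit ball, with log-cardinality at most $Cs\log(2d)$. Choose a constant $T_0$ such that capping $P$ at $T_0$ changes $F$ by at most $\iota$ on the unit ball.

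Run the exponential mechanism on the net with score $-\sum_i\min\{P(\langle y_i,v\rangle),T_0\}$. When $n\ge Cs\log(2d)/\epsilon$, its utility bound and Hoeffding's inequality give $F(\hat v)-F(v^*)=O(\iota)$ with probability $0.9$. By Lemma 3.1, $\hat v/\|\hat v\|_2$ is then within $0.1$ of $\pm\theta^*$ if $\iota$ is small.

*Lower bound.* We use a standard fingerprinting argument, as in Cai, Wang and Zhang (2021). Take $Z=Z_K$, $\Sigma=I$ and $\mu=(1,\nu,0,\dots,0)$, where $\nu\sim N(0,I_{s-1}/(s-1))$. With probability $1-o(1)$ we have $\|\nu\|_2\in[0.99,1.01]$, and the law then lies in $\mathcal P_K(s)$.

Put $\hat\nu=\hat\theta_1(\hat\theta_2,\dots,\hat\theta_s)$, so that $\|\hat\nu\|_2\le1/2$. If $\hat\theta=\pm\theta^*$, then $\langle\hat\nu,\nu\rangle=\|\nu\|_2^2/(1+\|\nu\|_2^2)$. An error of $0.1$ in $\hat\theta$ changes this by at most $0.1\|\nu\|_2$. Thus $\mathbb E\langle\hat\nu,\nu\rangle\ge1/5$ for large $s$.

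Let $\bar e_i$ consist of coordinates $2,\dots,s$ of the $i$th noise vector, and put $W_i=Z_i\langle\hat\nu,\bar e_i\rangle$. Differentiating the complete-data density and integrating by parts in $\nu$ gives
$$\sum_i\mathbb EW_i=\mathbb E\operatorname{div}_\nu\mathbb E[\hat\nu\mid\nu]=(s-1)\,\mathbb E\langle\hat\nu,\nu\rangle\ge\frac{s-1}5 .$$

Define $W_i'$ in the same way, but compute $\hat\nu$ with record $i$ replaced by $0$. Then $\mathbb EW_i'=0$ and $\mathbb E|W_i'|\le1/2$. Condition on the complete data and apply the DP inequality to the positive and negative parts of $W_i$. Both are bounded by $|Z_i|\|\bar e_i\|_2/2$, so
$$\mathbb EW_i\le(e^\epsilon-1)\,\mathbb E|W_i'|+\delta\,\mathbb E|Z_i|\|\bar e_i\|_2\le\epsilon+\delta\sqrt s\le2\epsilon .$$
Summing over $i$ proves the claim. ∎

### A.3 Proof of Theorem 4.5

Proposition 3.6 gives $n\epsilon\ge(s-1)/10$. Let $n_\star$ be the middle term of (2), and let $D=s^{b/(8K)}$.

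If $n\le s^{2K-b/2}$, take $\eta=0$. Lemma 4.3 gives $\log\|\mathcal L^{\le D}\|^2\le Cs^{-b/4}$.

Otherwise $s^{-b}(s^{2K}+s/\epsilon)=o(n)$, so $n\le2s^{-b}n_\star$ for large $s$. Take $\eta=1/(20n\epsilon)$, which tends to zero. Then
$$n\eta^{-2/K}s^{-2K-2}=20^{2/K}(n/n_\star)^{(K+2)/K}\le Cs^{-b}.$$
Together with $n>s^{2K-b/2}$, this implies $s\eta^{1/K}\ge cs^{b/4}\gg D$. Lemma 4.3 therefore applies and gives
$$\log\|\mathcal L^{\le D}\|^2\le Cs^{-b}D^{2K+2}\le Cs^{-5b/8}.$$

In both cases $\mathrm{TV}(\mathsf A^\eta,\mathsf B^\eta)\le1/(20n\epsilon)$, and the laws $\mathsf B^\eta_{(\theta,0)}$ and $\mathsf B^\eta_{(0,\theta)}$ lie in $\mathcal P_K(s)$. Lemma 4.1 supplies the test. ∎

### A.4 Proof of Theorem 5.1

(a) Among $\lceil3/\eta\rceil$ samples, at least one comes from the added component with probability at least $1-e^{-3}$. The density of $\mathsf A$ is at most a constant times the standard normal density. Hence, with probability $1-o(1)$, all ordinary samples have norm $O(\sqrt d)$, and all samples from the added component lie within $O(\sqrt d)$ of $d\theta^*$. Output the direction of the longest sample.

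(b) By Poisson summation, the density of $\mathsf A$ is proportional to $e^{-x^2/2}\sum_je^{-\pi j^2/4}\cos(j\xi x)$. For a unit vector $v$ and $Y\sim\mathsf A_{\theta^*}$, it follows that
$$\mathbb E\cos(\xi\langle Y,v\rangle)=\frac{\sum_je^{-\pi j^2/4-\xi^2\|v-j\theta^*\|_2^2/2}}{\sum_je^{-\pi j^2/4-\xi^2j^2/2}}=e^{-\pi/4-\xi^2\operatorname{dist}(v,\theta^*)^2/2}+o(1).$$
Replacing $\mathsf A$ by $\mathsf B$ changes this mean by at most $2\eta$.

Take a $(0.1/\xi)$-net of the sphere, with log-cardinality $O(d\log d)$. The mean exceeds $0.4$ at some net point, and is $o(1)$ wherever $\operatorname{dist}(v,\theta^*)>0.1$. By Hoeffding's inequality, the exponential mechanism with score $\sum_i\cos(\xi\langle y_i,v\rangle)$ succeeds from $O(d\log d/\epsilon)$ samples.

(c) Here $\mathrm{TV}(\mathsf A,\mathsf B)\le\eta\le1/(20n\epsilon)$. Apply Lemma 4.1 with the uniform prior, and then the theorem of Bruna et al. (2021). ∎

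## B Proofs of lemmas

### B.1 Proof of Lemma 3.1

Let $\Gamma=\Sigma+\mu\mu^\top$, so that $4I\preceq\Gamma\preceq CI$. By the Sherman–Morrison formula, $\Gamma^{-1}\mu$ is a multiple of $\beta^*$, and $a^2:=\mu^\top\Gamma^{-1}\mu$ lies in $[1/(M+1),1)$.

Write $u=\Gamma^{1/2}w$ in an orthonormal basis whose first vector is $\Gamma^{-1/2}\mu/a$. Put $q=\|u\|_2^2$ and $z=q-u_1^2$. Then $\langle Y,w\rangle$ has the law of $au_1Z+(q-a^2u_1^2)^{1/2}G$. The identities
$$x^k=\sum_j\binom kjg_{k-j}He_j(x),\qquad\mathbb E\,He_j\big(\rho Z+\sqrt{1-\rho^2}\,G\big)=\rho^j\,\mathbb E\,He_j(Z)$$
give
$$F(w)=Aq^K-Kq+K-1+\sum_{i=2}^Kb_i\,q^{K-i}(q^i-u_1^{2i}),$$
where
$$b_i=-\binom{2K}{2i}g_{2K-2i}\,a^{2i}\,\mathbb E\,He_{2i}(Z),\qquad A=g_{2K}-\sum_{i=2}^Kb_i .$$
Here $A=\mathbb E(aZ+\sqrt{1-a^2}\,G)^{2K}\in[1,C]$ and $b_K\ge a^{2K}$. Fix $c_0$ in Condition 2.2 small enough that $\sum_{i<K}|b_i|\le a^{2K}/2$.

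Let $q_*=A^{-1/(K-1)}\in[c,1]$ and $v^*=\sqrt{q_*}\,\Gamma^{-1}\mu/a$. This point corresponds to $u^*=(\sqrt{q_*},0,\dots,0)$, and $c\le\|v^*\|_2\le1/2$. We have
$$(Aq^K-Kq)-(Aq_*^K-Kq_*)=A(q-q_*)^2\sum_{i=0}^{K-2}(i+1)q_*^iq^{K-2-i}.$$
For $1\le i\le K$ we also have $0\preceq q^{K-i}(q^i-u_1^{2i})\preceq q^K-u_1^{2K}$, because both differences are polynomials in $u_1^2$ and $z$ with nonnegative coefficients. Use this first for $2\le i<K$ and then for $i=1$ to obtain
$$F(w)-F(v^*)\succeq c\,(q-q_*)^2\sum_{i=0}^{K-2}q^i+c\,zq^{K-1}.$$

Next, $(q_*-q)z\preceq\frac12(q-q_*)^2+\frac12z^2$ and $z^2\preceq zq$. So for $0\le i\le K-2$,
$$q_*zq^i\preceq\tfrac32zq^{i+1}+\tfrac12(q-q_*)^2q^i .$$
Downward induction on $i$ gives $z\preceq C(F(w)-F(v^*))$. Therefore
$$F(w)-F(v^*)\succeq c\big[(q-q_*)^2+2q_*z\big]=c\|uu^\top-u^*u^{*\top}\|_F^2\succeq c\|ww^\top-v^*v^{*\top}\|_F^2 .$$
The last step holds because $\|\Gamma^{1/2}N\Gamma^{1/2}\|_F^2-\|N\|_F^2$ is a nonnegative quadratic form in $N$. Expanding to second order at $v^*$ gives the Hessian bound. ∎

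### B.2 Proof of Lemma 3.2

(a) Let $\hat V=\hat{\mathbb E}ww^\top$, which is positive semidefinite with trace at most $1$. Substituting $\hat{\mathbb E}$ in the definition of $\omega_1$ gives
$$c_1\|\hat V-vv^\top\|_F^2\le c_1\hat{\mathbb E}\|ww^\top-vv^\top\|_F^2\le\omega_1\le2\Lambda^{-9}.$$
In particular $\|v\|_2\le2$. Moreover,
$$\operatorname{dist}(\bar v,v)^2\le\|\bar v-v\|_2\|\bar v+v\|_2\le\sqrt2\,\|\bar v\bar v^\top-vv^\top\|_F\le2\sqrt2\,\|\hat V-vv^\top\|_F\le C\Lambda^{-9/2}.$$
This is at most $r^2/16$.

(b) Fix $\tilde{\mathbb E}\in\mathcal E$ and put $a_i=\tilde{\mathbb E}\langle x_i,w\rangle^2$. Then $0\le a_i\le\Lambda^2\bar s$ and $a_i^2\le\tilde{\mathbb E}\langle x_i,w\rangle^4$. Let $J=\{i:a_i^2>\Lambda^4\bar s\}$. Since $\omega_0\le2C_1$, we have $|J|\le Cn/(\Lambda^4\bar s)$, and
$$\frac1n\sum_{i\in J}a_i\le C\Lambda^{-2},\qquad\frac1n\sum_{i\notin J}a_i^2\le C,\qquad\frac1n\sum_ia_i\le C.\tag{6}$$
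For point evaluations, the last bound says that $n^{-1}\sum_i\langle x_i,u\rangle^2\le C\|u\|_\circ^2$ for every $u$.

Moving from $v$ to $v+u$ changes $\tilde{\mathbb E}\,w^\top\nabla^2F_X\,w$ by at most
$$\frac\Lambda n\sum_i\min\{|\langle x_i,u\rangle|,2\}\,a_i .$$
We bound this sum in two ways. The first uses (6) on $J$ and the Cauchy–Schwarz inequality off $J$. The second uses $|\langle x_i,u\rangle|\le\Lambda\|u\|_1$ and the last bound in (6). Together they give
$$|\omega_2(X,v+u)-\omega_2(X,v)|\le C\min\big\{\Lambda\|u\|_\circ+\Lambda^{-1},\ \Lambda^2\|u\|_1\big\}.\tag{7}$$

Since $\omega_2(X,v)\le c_1/4$, we get $\omega_2\le c_1/2$ throughout the ball of radius $r$. Taking point evaluations again, at every point of the ball and for all $u$,
$$u^\top\nabla^2F_X\,u\ge c_1\|u\|_2^2-\tfrac{c_1}2\|u\|_\circ^2 .$$
For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball, Carlen and Lieb, 1994). Our choice of $p$ gives $\|u\|_1\le e\|u\|_p$. The penalty is therefore strongly convex with respect to $\|\cdot\|_1$, with modulus $2\gamma/(e^2\ell)\ge1/\bar s$. Adding the two bounds proves (b).

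(c) Let $v'$ minimize $L_X$ on the ball. By (b),
$$0\ge L_X(v')-L_X(v)\ge-g\|v'-v\|_\circ+\tfrac{c_1}4\|v'-v\|_\circ^2 .$$
So $\|v'-v\|_\circ\le4g/c_1\le r/2$. Thus $v'$ is interior, and hence stationary.

The expansion
$$\tilde{\mathbb E}\|ww^\top-vv^\top\|_F^2=\tilde{\mathbb E}\|w\|_2^4-2v^\top(\tilde{\mathbb E}ww^\top)v+\|v\|_2^4$$
shows that $\omega_1(X,\cdot)$ is $C$-Lipschitz on the Euclidean ball of radius $3$. Combining this with (7) gives the bound on $\omega(X,v')$. ∎

### B.3 Proof of Lemma 3.3

Let $v$ be certified. Since $t\bar P'(t)\ge-2K$ for all $t$,
$$0=\langle\nabla L_X(v),v\rangle\ge-2K+2\gamma\|v\|_p^2 .$$
Hence $\|v\|_1\le e\sqrt{K/\gamma}\le r\sqrt{\bar s}/4$. By Lemma 3.2(a), after a possible change of sign, $v$ lies in the interior of $\mathcal D$. Also, $\mathcal D$ lies in the $\|\cdot\|_\circ$-ball of radius $r$ about $v$. By Lemma 3.2(b), $L_X$ is strongly convex on $\mathcal D$, and $v$ is its only minimizer there. The set $\mathcal D$ does not depend on $v$, so this proves both uniqueness and the success of Step 2.

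Now replace one record. At the fixed point $v$, the quantities $\omega_0$, $\omega_1$ and $\omega_2$ change by at most $\Lambda^4\bar s/n$, $2B/n$ and $2\Lambda^3\bar s/n$, respectively. Thus
$$\omega(X',v)\le\omega(X,v)+\varrho/4\le2 .$$
Furthermore $\|\nabla L_{X'}(v)\|_\infty\le2\Lambda^2/n$. Apply Lemma 3.2(c) to $X'$ with $g=2\Lambda^2\sqrt{\bar s}/n$. It gives a stationary point $v'$ of $L_{X'}$ with
$$\|v'-v\|_2\le\Delta/2,\qquad\omega(X',v')\le\psi(X)+\varrho/2 .$$

If $\omega(X',v')\le1$, then $v'$ is certified and $\psi(X')=\omega(X',v')$. This is the case whenever $\psi(X)\le3/4$. Otherwise $\psi(X')\le1<\omega(X',v')$. In both cases $\psi(X')\le\psi(X)+\varrho$. The same inequality is trivial when $X$ has no certified point. Exchanging $X$ and $X'$ completes the proof. ∎

### B.4 Proof of Lemma 3.4

With probability $1-C/(nd)$, the following statements all hold.

- No coordinate is clipped, and $|\langle y_i,v^*\rangle|<\ell$ for every $i$.
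- Each entry of each empirical moment tensor of order at most $2K+2$ is within $\Lambda/\sqrt n$ of its mean.
- Each entry of $\nabla F_X(v^*)$ and $\nabla^2F_X(v^*)$ is within $\Lambda/\sqrt n$ of the corresponding entry of $\nabla F(v^*)=0$ and $\nabla^2F(v^*)$.

The first statement follows from sub-Gaussian tails. Given the first, each summand in the other two is a polynomial of degree at most $2K+2$ in a bounded number of sub-Gaussian variables. Its $L^k$ norm is therefore at most $Ck^{K+1}$. The Marcinkiewicz–Zygmund inequality bounds the $L^k$ norm of the centered average by $Ck^{K+3/2}/\sqrt n$. Take $k=C\ell$, and apply Markov's inequality and a union bound, noting that $K+3/2<2K$.

On this event, for $\tilde{\mathbb E}\in\mathcal E$ and $j\le K+1$,
$$\Big|\frac1n\sum_i\tilde{\mathbb E}\langle x_i,w\rangle^{2j}-\tilde{\mathbb E}\,\mathbb E_Y\langle Y,w\rangle^{2j}\Big|\le\frac{\Lambda\bar s^{\,j}}{\sqrt n}.\tag{8}$$
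The polynomial $\mathbb E_Y\langle Y,w\rangle^{2j}$ is a combination, with bounded nonnegative coefficients, of the products $\langle\mu,w\rangle^{2i}(w^\top\Sigma w)^{j-i}$. It is therefore $\preceq C\|w\|_2^{2j}$, and its pseudo-expectation is at most $C$. We now bound the three parts of $\omega(X,v^*)$.

First, (8) with $j=2$ and (5) show that $\omega_0(X)$ is bounded by a constant. Let $C_1$ be eight times that constant.

Second, the $i$th summand of $H_X$ lies between $\tilde{\mathbb E}[P(\langle x_i,w\rangle)-\tau\langle x_i,w\rangle^{2K+2}]$ and $\tilde{\mathbb E}P(\langle x_i,w\rangle)$. By (8), (5) and the choice of $\tau$,
$$|H_X(\tilde{\mathbb E})-\tilde{\mathbb E}F|\le\frac{C\Lambda\bar s^K}{\sqrt n}+\tau\Big(C+\frac{\Lambda\bar s^{K+1}}{\sqrt n}\Big)\le C\Lambda^{-10}.$$
Evaluation at $v^*$ belongs to $\mathcal E$, so Lemma 3.1 gives $\omega_1(X,v^*)\le C\Lambda^{-10}$.

Third, $\nabla^2F(v^*)\succeq c_1I$ gives $\omega_2(X,v^*)\le\Lambda\bar s/\sqrt n$. Altogether $\omega(X,v^*)\le1/8$.

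The gradient of $\|\cdot\|_p^2$ at $v^*$ has at most $s$ nonzero entries, each bounded by $2\|v^*\|_p\le\sqrt s$. Therefore
$$|\langle\nabla L_X(v^*),u\rangle|\le\big(\gamma s+\Lambda\sqrt{\bar s/n}\big)\|u\|_\circ\le2\Lambda^{-10}\|u\|_\circ .$$
Lemma 3.2(c) gives a stationary point $v$ with $\|v-v^*\|_2\le C\Lambda^{-10}$ and $\omega(X,v)\le1/8+C/\Lambda\le1/4$. ∎

### B.5 Proof of Lemma 4.1

Draw $\theta,\theta'$ independently from $\pi$, and put
$$Q_1=\mathsf B_\theta\otimes\mathsf A_{\theta'},\qquad Q_2=\mathsf A_\theta\otimes\mathsf B_{\theta'} .$$
Run the estimator without a time limit on $n$ samples from $Q_j$. Let $p_j$ be the probability that its output has more than half of its squared norm on the first $m$ coordinates.

Since $\mathrm{TV}(Q_1,Q_2)\le1/(10n\epsilon)$, the two samples can be coupled to differ in at most $1/(10\epsilon)$ records on average. Changing one record moves the output law by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation. Hence $|p_1-p_2|\le0.3$.

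The test chooses one of the two halves of the coordinates uniformly at random. It draws a direction from $\pi$ and fills the chosen half with $n$ samples from $\mathsf B$ along that direction. It fills the other half with its input. It then runs the estimator up to the time bound, and accepts if the output has more than half of its squared norm on the chosen half.

Under the null, the constructed data come from the stated class, so the test accepts with probability at least $0.9$. Under the alternative, they come from $Q_1$ or $Q_2$, so it accepts with probability at most $\frac12p_1+\frac12(1-p_2)\le0.65$. ∎

### B.6 Proof of Lemma 4.2

For $\kappa\in[K!/2,\,2K!]$, let $R=(\kappa/\eta)^{1/(2K)}$. Prescribe the moments $(g_j-\eta R^j)/(1-\eta)$ for even $j\le2K-2$, and $0$ for odd $j\le2K-1$. As $\eta\to0$ they converge to the Gaussian moments, uniformly in $\kappa$.

For small $\eta$, their $K\times K$ Hankel matrix is thus positive definite. Gauss quadrature gives a unique $K$-point law $V$ with these moments, and it depends continuously on them. It is symmetric by uniqueness, and it converges to the law of $Z_K$.

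By construction, $U$ is symmetric and has the moments of $G$ up to order $2K-1$. Moreover, uniformly in $\kappa$,
$$\mathbb EU^{2K}-g_{2K}=(1-\eta)\,\mathbb EV^{2K}+\kappa-g_{2K}\longrightarrow\kappa-K!.$$
The intermediate value theorem gives a $\kappa$ at which the left side vanishes. The moment of order $2K+1$ is zero by symmetry. ∎

### B.7 Proof of Lemma 4.3

Let $\lambda_j=\int h_j\,d\mathsf A^\eta=2^{-j/2}\,\mathbb Eh_j(U)$. The likelihood ratio of one observation is $\sum_j\lambda_jh_j(\langle x,\theta\rangle)$. Under the null,
$$\mathbb E\,h_j(\langle x,\theta\rangle)h_{j'}(\langle x,\theta'\rangle)=\mathbf 1\{j=j'\}\langle\theta,\theta'\rangle^j .$$
Hence, for independent $\theta,\theta'\sim\pi_s$,
$$\|\mathcal L^{\le D}\|^2=\sum_{j_1+\dots+j_n\le D}\lambda_{j_1}^2\cdots\lambda_{j_n}^2\ \mathbb E\langle\theta,\theta'\rangle^{j_1+\dots+j_n}.$$

Let $J$ be the size of the intersection of the two supports, so that $|\langle\theta,\theta'\rangle|\le J/s$. The $i$th factorial moment of $J$ is at most $(s^2/m)^i\le1$. So $\mathbb EJ^t$ is at most the $t$th Bell number, which is at most $t^t$. It follows that $\mathbb E|\langle\theta,\theta'\rangle|^t\le(D/s)^t$ for $t\le D$, and
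$$\log\|\mathcal L^{\le D}\|^2\le n\sum_{j\ge1}\lambda_j^2(D/s)^j .$$

The formula $He_j(x)=\mathbb E(x+\mathrm iG)^j$ and the bound $\mathbb E|G|^j\le\sqrt{j!}$ give $|h_j(x)|\le2^j(1+|x|^j)$. There are two cases.

- If $\eta=0$, then $\lambda_j=0$ for $1\le j<2K$, and $|\lambda_j|\le C^j$ for all $j$.
- If $\eta>0$, then $\lambda_j=0$ for $1\le j<2K+2$. For $j\ge2K+2$ we have $|\lambda_j|\le C^j(1+\eta R^j)\le C^j\eta^{1-j/(2K)}$.

In each case, the restriction on $D$ bounds the series by a geometric series with ratio at most $1/2$. Its first term gives the stated bound. ∎
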